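# The Yield of Induction over a Single World

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Sharma and Stephan arrange the sentences true in a world in a hierarchy, built from the data about that world by alternating deduction (compactness) and induction (weak compactness). We count the new sentences that each round of induction yields over one fixed world, and we determine all the sequences of numbers that arise. The worlds are the sets of natural numbers, and the language is first-order or computable infinitary arithmetic. With complete data, Cohen generic worlds have the sequence $(0,\infty,0,0,\dots)$, and the sequences of the other worlds are exactly those that begin with $\infty$. With positive data, the sequences are exactly those that begin with $\infty,\infty$, apart from explicit exceptions for finite and cofinite worlds. In particular, the hierarchy over a world can stand still for arbitrarily many rounds and then resume. The main tool is an effective canonization theorem for finite chains of Borel sets.

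## 1 Introduction

Consider a scientist who has access to the data $T$ about one world. She first deduces what follows from finitely many data. She then accepts by induction those truths whose falsity she could have deduced, had they been false. With the latter as additional premises she deduces again, and so on. Martin, Sharma and Stephan [9] formalize this process as a hierarchy
$$\Sigma_1(T)\subseteq\Pi_1(T)\subseteq\Sigma_2(T)\subseteq\Pi_2(T)\subseteq\cdots$$
of generalized logical consequences of $T$. Unlike the Borel hierarchy, it is attached to a particular theory. This suggests two questions.

1. Suppose that some round of induction gives nothing new. Is the inquiry then over? When an operator is iterated, a repeated stage is a fixed point. But the rule that defines $\Pi_\alpha(T)$ also consults the hierarchies over the other possible theories, so that argument is not available.
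2. How much can a round give? In a language that contains arithmetic, one may expect any new conclusion to come with infinitely many inequivalent variants. Can a round yield exactly one new sentence, or exactly seven?

Call *yield* of level $\alpha$ the number of sentences in $\Pi_\alpha(T)\setminus\Sigma_\alpha(T)$, up to equivalence modulo $\Sigma_\alpha(T)$, and call *profile* the sequence of all yields. We determine every profile in the two basic paradigms of inductive inference, where the world is an arbitrary set of natural numbers.

| Data | Worlds | Their profiles |
|---|---|---|
| complete | Cohen generic | $(0,\infty,0,0,\dots)$ |
| complete | all others | all sequences that begin with $\infty$ |
| positive | finite | $(\infty,0,0,\dots)$ |
| positive | missing exactly $m$ numbers | $(d_m-2,\infty,0,0,\dots)$ |
| positive | all others | all sequences that begin with $\infty,\infty$ |

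Here $d_m$ is the $m$th Dedekind number. The table holds for the first-order language, and also for computable infinitary languages, whose profiles are transfinite. So the first question has a negative answer in the strongest sense. For instance, there is a world whose inductive consequences settle every first-order question but one, and that question is settled by the hundredth round of induction, after ninety-eight rounds that yield nothing.

Propositions 9 and 10 of [9] give a paradigm in which every finite level has a nonnull yield over some theory. That theory depends on the level, and its other levels are not controlled. The sequels [10, 11] divide the levels into layers and relate them to mind changes and to topology. As far as we know, the questions above have not been raised. Worlds whose hierarchy stops early are familiar under other names. By inner regularity, a sufficiently random real has null yields from level 2 on. The same phenomenon appears in forcing as the density of compact conditions (see [15]). Harrington's classes, on which initial segments decide all arithmetical properties, give further examples of early collapse (see [7]). Our task is to produce a collapse at prescribed levels while keeping an exact amount of complexity at all the others.

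We do this with a canonization theorem. It says that a suitable finite chain of complete Borel sets contains a compact copy of itself on which a given definable set becomes a Boolean combination of the members of the chain. For a chain of one set, and with a mere continuous reduction in place of an embedding, this follows from the separation theorem of Louveau and Saint Raymond [8]. We need several levels at once. We also need the copy to be definable, hence arithmetical in the first-order case, and so we give a direct proof.

Section 2 fixes notation, and Section 3 defines the hierarchies and their yields. Section 4 compares them with the Borel hierarchy. Canonization is proved in Section 5, and the table is established in Section 6.

## 2 Notation

The vocabulary is $S=\{\overline0,s,+,\times,=,P\}$, where $P$ is a unary predicate symbol. Given $x\subseteq\mathbb N$, we denote by $\mathfrak M_x$ the standard model of arithmetic in which $P$ is interpreted as $x$. We call $x$ a *world* and identify it with a point of the Cantor space $2^{\mathbb N}$. The complement of a set $A$ of worlds is written $\overline A$, and $[p]$ is the set of worlds that extend the binary string $p$.

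The language $\mathcal L$, a limit ordinal $\lambda$, and a class $\mathcal I$ of oracles are fixed in one of two ways.

1. $\mathcal L$ is the first-order language, $\lambda=\omega$, and $\mathcal I$ is the class of arithmetical sets.
2. For some oracle $o$, $\mathcal L$ is the fragment generated by the $o$-computable infinitary formulas, $\lambda$ is the least ordinal with no $o$-computable copy, and $\mathcal I$ is the class of sets hyperarithmetical in $o$.

In the second case, $\lambda$ can be made larger than any given countable ordinal. A set of worlds is *definable* if it has the form $\{x\mid\mathfrak M_x\models\varphi\}$ for a sentence $\varphi$ of $\mathcal L$. There are countably many definable sets. An object is *effective* if it is computable from some member of $\mathcal I$. Whatever is arithmetical in an effective object is effective.

A *code* consists of a set of natural numbers called *nodes*, each with an ordinal *rank*. A node $n$ of rank 0 carries a clopen set $Q_n$. A node $n$ of nonnull rank has a set of *children* of smaller rank, and $Q_n$ is the complement of the union of the $Q_c$ over its children $c$. A code is *effective* if its ranks come from an effective well-ordering of length less than $\lambda$ and all these data are effective.

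For $0<\alpha<\lambda$, a set is *effectively $\Pi^0_\alpha$* if it equals $Q_n$ for a node of rank $\alpha$ in an effective code. Its complement is then *effectively $\Sigma^0_\alpha$*. Without the adverb, $\Sigma^0_\alpha$ and $\Pi^0_\alpha$ denote the ordinary Borel classes. We use the following standard facts (see [2, 14]).

- The effective classes increase with $\alpha$. They are closed under finite unions, finite intersections, and preimages by effective maps.
- A set is definable iff it is effectively $\Pi^0_\alpha$ for some $\alpha<\lambda$.
- For all $0<\alpha<\lambda$, some effectively $\Pi^0_\alpha$ set is not $\Sigma^0_\alpha$.

An effective injection $g:2^{\mathbb N}\to2^{\mathbb N}$ maps effectively $\Pi^0_\alpha$ sets to effectively $\Pi^0_\alpha$ sets. Indeed, by compactness its range $K$ is effectively $\Pi^0_1$, and from a clopen $C$ one finds a clopen $C'$ with $g(C)=C'\cap K$. It remains to substitute $C'$ for $C$ in a code and to intersect with $K$.

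We also need the usual relation between forcing and truth, which in this effective form goes back to Feferman [6]. A subset of a partial order is *dense* if every element lies below one of its members.

**Lemma 1.** *Let $\sqsubseteq$ be an effective partial order without maximal elements on an effective set of binary strings, such that $p\sqsubseteq q$ only if $p$ is a prefix of $q$. Let $B$ be definable. There are an effective sequence $D_0,D_1,\dots$ of dense upward closed sets, and a partition of $D_0$ into effective upward closed sets $F_0,F_1$, with the following property. If a strictly increasing sequence meets every $D_n$, then its limit belongs to $B$ iff the sequence meets $F_1$.*

*Proof.* Take an effective code, with all natural numbers as nodes, such that $B=Q_0$. If $n$ has rank 0, say that $p$ *forces* $n$ when $[p]\subseteq Q_n$, and *refutes* $n$ when $[p]\cap Q_n=\emptyset$. If $n$ has nonnull rank, say that $p$ refutes $n$ when it forces a child of $n$, and forces $n$ when no $q\sqsupseteq p$ refutes $n$. Each rank costs at most two jumps, so these relations are effective.

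The strings that force $n$ and those that refute $n$ form disjoint upward closed sets, whose union $D_n$ is dense. By induction on rank, the limit of a sequence as in the statement lies in $Q_n$ iff some term forces $n$. Let $F_1$ and $F_0$ consist of the strings that force and refute node 0, respectively. ∎

## 3 The hierarchies over a world

We consider two standard paradigms in the sense of [9]. In both, the possible worlds are the structures $\mathfrak M_x$. In $\mathcal P_1$, the paradigm of *complete data*, the possible observations are the atomic sentences and their negations. In $\mathcal P_2$, the paradigm of *positive data*, they are the atomic sentences. A possible theory is the set of observations true in some $\mathfrak M_x$. That structure is the unique minimal model of the theory, so both paradigms are ideal, and we can index their hierarchies by worlds.

An *evidence set* is the set of worlds that satisfy a given finite set of observations. Evidence sets are clopen. In $\mathcal P_1$ they form a base of the Cantor space. In $\mathcal P_2$ the nonempty ones are the sets $N_E=\{y\mid E\subseteq y\}$ with $E$ finite. When sentences are identified with the sets they define, Definitions 4 and 5 of [9] take the following form.

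**Definition 1.** *Let a world $x$, a nonnull ordinal $\alpha$, and a definable set $A$ be given.*

1. *$A\in\Sigma_\alpha(x)$ iff $A$ includes the intersection of an evidence set that contains $x$ with finitely many members of $\bigcup_{0<\beta<\alpha}\Pi_\beta(x)$.*
2. *$A\in\Pi_\alpha(x)$ iff $x\in A$ and there is $U\in\Sigma_\alpha(x)$ such that $\overline A\in\Sigma_\alpha(y)$ for all $y\in U\setminus A$.*

Thus $\Sigma_\alpha(x)$ is a filter of definable sets that contain $x$, and $\Sigma_\alpha(x)\subseteq\Pi_\alpha(x)\subseteq\Sigma_{\alpha+1}(x)$. If the first inclusion is an equality then so is the second.

**Definition 2.** *Write $A\equiv_\alpha B$ if $A$ and $B$ agree on some member of $\Sigma_\alpha(x)$. The* yield *of level $\alpha$ over $x$ is the number of $\equiv_\alpha$-classes into which $\Pi_\alpha(x)\setminus\Sigma_\alpha(x)$ falls. It is a member of $\mathbb N\cup\{\infty\}$. The* profile *of $x$ is the sequence of the yields of the levels $0<\alpha<\lambda$.*

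Nothing happens from level $\lambda$ on, because $\Sigma_\lambda(x)$ contains all true sentences. For $\mathcal P_1$ this follows from Lemma 3 below. For $\mathcal P_2$, add that level $\beta$ of $\mathcal P_1$ is included in level $1+\beta$ of $\mathcal P_2$ ([9], Proposition 2).

## 4 Connections with the Borel hierarchy

The two lemmas of this section are close to the comparisons made in Section 5 of [9]. We prove them in the form we need. The first one will keep sentences out of a level.

**Lemma 2.** *In either paradigm, if $0<\alpha<\lambda$ and $A\in\Pi_\alpha(x)$, then $A$ agrees with a $\Pi^0_\alpha$ set on some member of $\Sigma_\alpha(x)$.*

*Proof.* For definable $A$, put $I_\alpha(A)=\{y\mid A\in\Sigma_\alpha(y)\}$ and $J_\alpha(A)=\{y\mid A\in\Pi_\alpha(y)\}$. Both are subsets of $A$. We show by induction that $I_\alpha(A)$ is $\Sigma^0_\alpha$ and that $J_\alpha(A)$ is a difference of two $\Sigma^0_\alpha$ sets.

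The set $I_\alpha(A)$ is a countable union of finite intersections of evidence sets and sets $J_\beta(B)$ with $\beta<\alpha$, so it is $\Sigma^0_\alpha$. Let $V$ be the union of the $I_\alpha(U)$ over all definable $U$ with $U\setminus A\subseteq I_\alpha(\overline A)$. Then $J_\alpha(A)=V\cap A=V\setminus I_\alpha(\overline A)$, which completes the induction.

Finally, if $U$ witnesses that $A\in\Pi_\alpha(x)$, then $A$ agrees on $U$ with the complement of $I_\alpha(\overline A)$. ∎

The second lemma will put sentences into a level. Let $\hat y=\{2n\mid n\in y\}\cup\{2n+1\mid n\notin y\}$, and let $Z$ be the set of all worlds of the form $\hat y$.

**Lemma 3.** *Let $A$ be effectively $\Pi^0_\alpha$. In $\mathcal P_1$, $\overline A\in\Sigma_\alpha(y)$ for all $y\notin A$, hence $A\in\Pi_\alpha(y)$ for all $y\in A$. The same holds in $\mathcal P_2$ provided that $\alpha\ge2$ and $A\subseteq Z$.*

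*Proof.* Consider first an effective code whose sets of rank 0 are finite unions of evidence sets. We prove the conclusion for its nodes $n$ of nonnull rank $\alpha$, by induction. If $y\notin Q_n$ then $y\in Q_c\subseteq\overline{Q_n}$ for some child $c$. Either $Q_c$ is a union of evidence sets, or $Q_c\in\Pi_\beta(y)$ for some $\beta<\alpha$. In both cases $\overline{Q_n}\in\Sigma_\alpha(y)$. This settles the case of $\mathcal P_1$.

In $\mathcal P_2$, every clopen set agrees on $Z$ with a finite union of evidence sets that can be computed from it. Hence $A=A'\cap Z$ for a set $A'$ to which the first paragraph applies. It remains to see that $\overline Z\in\Sigma_2(y)$ when $y\notin Z$. For some $n$, $y$ contains both or neither of $2n$ and $2n+1$. The worlds that contain both form an evidence set. Those that contain neither form a set that belongs to $\Pi_1(y)$ for each of its members $y$. Both sets are included in $\overline Z$. ∎

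## 5 Canonization of definable sets

Throughout this section, $k\ge0$ and nonnull ordinals $\alpha_1\le\dots\le\alpha_k$ below $\lambda$ are fixed.

**Definition 3.** *A* chain of type $(\alpha_1,\dots,\alpha_k)$ *is a sequence $A_1\supseteq\dots\supseteq A_k$ in which each $A_i$ is effectively $\Pi^0_{\alpha_i}$. Put $A_0=2^{\mathbb N}$ and $A_{k+1}=\emptyset$. For $1\le i\le k+1$, the $i$th* cell *of the chain is $A_{i-1}\setminus A_i$. An* embedding *of a chain $(A_i)$ into a chain $(U_i)$ is an effective injection $h:2^{\mathbb N}\to2^{\mathbb N}$ such that $h^{-1}(U_i)=A_i$ for all $i$.*

We will represent worlds by infinite words in which later letters can cancel earlier ones. Cancellation is a transfinite relative of Duparc's eraser [5], and the vocabulary of attacks is borrowed from argumentation theory [4].

Fix an effective well-ordering of length less than $\lambda$ that contains $0,\alpha_1,\dots,\alpha_k$. A *letter* consists of a rank in this well-ordering, a finite set of numbers, and a label in $\mathbb N$. Labels are 0 unless stated otherwise. A *word* is a finite or infinite sequence of letters, at positions $1,2,\dots$, subject to two conditions.

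- For $1\le j\le k$, the letter at position $j$ has rank $\alpha_j$, an empty set, and label 0. These positions are the *roots*.
- The set of the letter at position $t$ consists of earlier positions whose ranks exceed the rank $\mathrm{rk}(t)$ of that letter. We say that $t$ *attacks* these positions.

A position *stands* in a word iff no standing position attacks it. By induction on rank, exactly one assignment of statuses obeys this rule.

We denote by $w_{<t}$ the prefix of $w$ made of the positions before $t$. A nonroot position $t$ is a *cut* of $w$ if no standing position $u\ge t$ attacks a position before $t$. It is a *break* if no standing position $u\ge t$ attacks a nonroot position before $t$. By induction on rank, if $t$ is a cut then all positions before $t$ have the same status in $w_{<t}$ as in $w$. If $t$ is a break then this holds for the nonroot positions.

Breaks play the role of the true stages of [3, 13]. We need less than that machinery provides, and a direct argument is available. Step (c) below is a form of Dekker's nondeficiency argument (see [3]).

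**Lemma 4.** *For every chain $(A_i)$ of type $(\alpha_1,\dots,\alpha_k)$, there is an effective map from worlds $x$ to infinite words $z_x$ such that the following holds when $x$ lies in the $i$th cell.*

1. *A position that attacks a root attacks nothing else. We call such a position a* flag.
2. *The word $z_x$ has infinitely many breaks.*
3. *There are exactly $k+1-i$ standing flags, and they attack the roots $k,k-1,\dots,i$ in this order. If $t$ is one of them, then $t$ and $t+1$ are breaks.*

*Proof.* Take an effective code, with ranks in the chosen well-ordering, that has nodes $n_j$ of rank $\alpha_j$ with $Q_{n_j}=A_j$. Fix a computable list $(s_m,c_m)_{m\in\mathbb N}$ in which every pair of numbers occurs infinitely often.

We first build a word $v$. Some of its positions receive a node as their *task*, and the task of root $j$ is $n_j$. Suppose that $v_{<t}$ has been built, and let $m$ be its number of cuts. Check whether the following conditions hold:

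- $s_m$ is a position that stands in $v_{<t}$ and has a task;
- $c_m$ is a child of that task;
- if $c_m$ has rank 0, then $x\in Q_{c_m}$.

If they do, then $t$ receives the task $c_m$, the rank of $c_m$, and the *target* $\tau(t)=s_m$. It attacks all positions $s$ with $\tau(t)\le s<t$ and $\mathrm{rk}(s)>\mathrm{rk}(t)$, in particular its target. Otherwise, $t$ has rank 0, has no task, and attacks nothing. Unless a prefix is mentioned, statuses refer to the infinite word $v$.

(a) *If $t$ stands, then the positions before $t$ of rank at most $\mathrm{rk}(t)$ have the same status in $v_{<t}$ as in $v$.* Position $t$ does not attack them, and a later position that attacks one of them also attacks $t$, so it does not stand. The claim follows by induction on rank.

(b) *Suppose that $t<u$ both stand and have targets, and that $\tau(u)\le t$. Then $\mathrm{rk}(t)\le\mathrm{rk}(u)$, $t$ stands in $v_{<u}$, and $\tau(u)<\tau(t)$.* The first assertion holds because $u$ does not attack $t$, and the second follows by (a). The rank of $\tau(u)$ exceeds that of $t$, so $\tau(u)\ne t$. If $\tau(u)\ge\tau(t)$ then $t$ attacks $\tau(u)$. This is impossible, since both stand in $v_{<u}$.

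(c) *The word $v$ has infinitely many cuts.* Let $s>k$ be a position that is not a cut. Among the standing $t\ge s$ with $\tau(t)<s$, choose one with least target. By (b), no standing $u>t$ has a target $\tau(u)\le t$. So $t+1$ is a cut.

If $t$ is a cut of $v$, then the cuts of $v_{<t}$ are precisely the cuts of $v$ before $t$. Hence $m$ takes the values $0,1,2,\dots$ at the successive cuts, and every pair is examined at infinitely many cuts.

(d) *If $s$ stands and has task $n$, then $x\in Q_n$.* We use induction on rank. For rank 0 this holds by construction. Otherwise, suppose that $x\in Q_c$ for a child $c$ of $n$. Take a cut $t>s$ at which $(s,c)$ is examined. Then $t$ receives the task $c$ and attacks $s$. Since $s$ stands, some standing $u$ attacks $t$. Since $t$ is a cut, $\tau(u)=t$. So the task $c'$ of $u$ is a child of $c$, and $x\in Q_{c'}$ by the induction hypothesis. This contradicts $x\in Q_c$.

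Call *hit* a standing position whose target is a root. A hit with target $j$ attacks the roots $j,\dots,k$, and (d) shows that $x\notin A_j$, that is, $j\ge i$. If $i\le k$ then root $i$ does not stand, again by (d), so some hit has target $i$. By (b), the hits $t_1<\dots<t_l$ therefore have targets $j_1>\dots>j_l=i$. If $i=k+1$ there are no hits. Put $j_0=k+1$.

We now prune $v$. Delete the attack of $u$ on $s$ whenever $s$ is also attacked, in the original word, by a position $t<u$ with $\mathrm{rk}(t)\le\mathrm{rk}(u)$ that stands in $v_{<u}$. By (a), the earliest standing attacker of a position keeps its attack, so no status changes.

By (a) and (b), the roots that $t_r$ attacks after pruning are the $j$ with $j_r\le j<j_{r-1}$. Moreover, no standing $u>t_r$ still attacks a nonroot position $s\le t_r$. Indeed, if $u$ attacked $s$ originally, then (b) gives $\mathrm{rk}(t_r)\le\mathrm{rk}(u)<\mathrm{rk}(s)$ and shows that $t_r$ stands in $v_{<u}$. So $t_r$ attacked $s$ as well, and the attack of $u$ has been deleted.

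Finally, take each position $t$ that still attacks some roots, and remove these attacks. Insert directly after $t$ one new position for each of those roots, in decreasing order of the roots. The new position has the rank of $t$, attacks that root only, and is attacked by the attackers of $t$. Let $z_x$ be the resulting word, with positions renumbered.

Old positions keep their status, and new ones have the status of the corresponding $t$. Clause 1 is immediate. Cuts of $v$ remain cuts, which gives clause 2. The standing flags are those inserted after hits, so clause 3 follows from the two properties of the pruned word. All three steps can be carried out letter by letter from $x$ and the code. ∎

The idea of the next proof is to pad $z_x$ with blocks that cancel nothing outside themselves. The blocks make the padded word generic, whatever $x$ is, and they also control the moments at which flags appear. The order on words resembles the forcings used to analyse Borel ranks in [12].

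**Proposition 1.** *There is a chain $(U_i)$ of type $(\alpha_1,\dots,\alpha_k)$ with the following property. For every chain $(A_i)$ of that type and every definable set $B$, there is an embedding $h$ of $(A_i)$ into $(U_i)$ such that $h^{-1}(B)$ is a union of cells of $(A_i)$.*

*Proof.* Number the letters effectively and write the $n$th letter as $0^n1$. Finite words thereby become binary strings, and infinite words become worlds.

*The chain.* We define an effective code with a node for each finite word $p$ longer than $k$, of the same rank as the last letter of $p$. If that rank is 0, let $Q_p=[p]$. Otherwise, the children of $p$ are a node of rank 0 that carries $\overline{[p]}$, and the finite words extending $p$ whose last position attacks the last position of $p$. By induction on rank, an infinite word lies in $Q_p$ iff it extends $p$ and the last position of $p$ stands in it.

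For each root $j$, add a node of rank $\alpha_j$ whose children are the finite words whose last position attacks $j$. Its set $V_j$ contains an infinite word iff $j$ stands in that word. Put $U_j=V_1\cap\dots\cap V_j$.

*The order.* For finite words, write $p\sqsubseteq q$ if $p$ is a prefix of $q$ and no position beyond $p$ that stands in $q$ attacks a position of $p$. In that case the positions of $p$ have the same status in $p$ and in $q$, so $\sqsubseteq$ is transitive. Appending a letter that attacks nothing always gives a proper extension. Let $D_n,F_0,F_1$ be provided by Lemma 1 for this order and $B$.

For $\beta<\alpha_j$, let $q\langle\beta,j\rangle$ be $q$ followed by a letter of rank $\beta$ that attacks root $j$ only. We define upward closed sets $H_e$ for binary strings $e$ of length between 1 and $k+1$. For a single bit $b$, let $H_b=F_b$. If $e$ has length $j$ with $1\le j\le k$, let $H_{eb}$ consist of the $p\in F_b$ such that:

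($*$) for all $q\sqsupseteq p$ and $\beta<\alpha_j$, there are $q'\sqsupseteq q$, an ordinal $\beta'$ with $\beta\le\beta'<\alpha_j$, and $r\in H_e$ with $r\sqsupseteq q'\langle\beta',j\rangle$.

These sets are arithmetical in effective data, hence effective.

We claim that for each length, the union of the $H_e$ over the strings $e$ of that length is dense. This is clear for length 1. Assume it for length $j$, and let $p$ be given. We may suppose that $p\in F_b$ for some $b$. Suppose that no extension of $p$ lies in any $H_{eb}$ with $e$ of length $j$. A pair $(q,\beta)$ that is a counterexample to ($*$) for $e$ remains one when $q$ is extended or $\beta$ is increased. Treating the finitely many $e$ in turn, we obtain a single pair $(q,\beta)$ that is a counterexample for all of them. But $q\langle\beta,j\rangle$ has an extension in some $H_e$ by the induction hypothesis. This contradiction proves the claim.

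Hence we can fix bits $e_1,\dots,e_{k+1}$ and a word $p_{k+1}\in H_{e_1\dots e_{k+1}}$ that is a $\sqsubseteq$-extension of the word made of the roots alone. Write $H^j$ for $H_{e_1\dots e_j}$.

*The embedding.* Let $x$ be given, and let $z=z_x$ be as in Lemma 4. For $t=k+1,k+2,\dots$, we obtain $p_{t+1}$ from $p_t$ in three steps.

1. Append a letter of rank 0 that attacks nothing. Its label records the letter of $z$ at position $t$ and the bit $x(t-k-1)$.
2. Append a *copy* of position $t$, that is, a letter of the same rank that attacks the copies of the positions attacked by $t$. Roots are their own copies. There is one exception. If $t$ is a flag of rank $\beta$ that attacks $j$, and the word $q$ built so far lies in $H^{j+1}$, then find $q',\beta',r$ as in ($*$), with $r\in H^j$, and extend $q$ to $r$. The last letter of $q'\langle\beta',j\rangle$ then counts as the copy of $t$.
3. Pass to a $\sqsubseteq$-extension in $D_0\cap\dots\cap D_t$.

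Every search returns the first witness in a fixed enumeration. Only flags can have their rank raised, and they attack only roots, so each $p_t$ is a word. Let $h(x)$ be the limit of the $p_t$. The map $h$ is total and effective. It is injective: the labels written in step 1 determine the whole construction, so they can be read off $h(x)$ one after the other.

*Verification.* Apart from the copies, $h(x)$ consists of blocks, each appended as a $\sqsubseteq$-extension. Give each copy the status of its original in $z$, and give each position of a block the status it had when that block was completed. Copies attack only copies, and the positions of a block that are declared standing attack nothing outside their block. So this assignment obeys the rule that defines standing, and it is the true assignment in $h(x)$. By clause 3 of Lemma 4, $h(x)\in U_j$ iff $x\in A_j$.

It also follows that if $t$ is a break of $z$, then the first position after $p_t$ is a break of $h(x)$. Suppose that $t\le t'$ are breaks of $z$, and that no standing flag $u$ satisfies $t\le u<t'$. A position beyond $p_t$ that stands in $p_{t'}$ then stands in $h(x)$, so it attacks neither a root nor any other position of $p_t$. Hence $p_t\sqsubseteq p_{t'}$.

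Let $x$ lie in the $i$th cell. Position $k+1$ is trivially a break, and $p_{k+1}\in H^{k+1}$. If $t$ is the first standing flag, then $t$ is a break, so $p_t\in H^{k+1}$ and the exception in step 2 applies. Therefore $p_{t+1}\in H^k$, and $t+1$ is again a break. Repeat this argument for each standing flag. We find that the words $p_t$, for sufficiently large breaks $t$, form a strictly increasing sequence in $H^i\subseteq F_{e_i}$. This sequence meets every $D_n$ by step 3. By Lemma 1, $h(x)\in B$ iff $e_i=1$, which depends only on the cell of $x$. ∎

We call a chain *canonical* if it has the property stated in Proposition 1. Its cells are as hard to separate as its type permits.

**Corollary 1.** *Let $C_1,\dots,C_{k+1}$ be the cells of a canonical chain, and let $i<j$. No $\Sigma^0_{\alpha_i}$ set includes $C_j$ and is disjoint from $C_i$. In particular, no cell is empty.*

*Proof.* Let $Q$ be effectively $\Pi^0_{\alpha_i}$ and not $\Sigma^0_{\alpha_i}$. Define a chain by $A_l=2^{\mathbb N}$ for $l<i$, $A_l=Q$ for $i\le l<j$, and $A_l=\emptyset$ for $l\ge j$. An embedding of this chain sends $Q$ into $C_j$ and $\overline Q$ into $C_i$. The preimage of a set as in the statement would be $Q$, and it would be $\Sigma^0_{\alpha_i}$. ∎

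## 6 The possible profiles

Canonizing all definable sets in turn, we obtain worlds whose hierarchy can be described completely above the first level (for $\mathcal P_1$) or the second (for $\mathcal P_2$).

**Proposition 2.** *Let $\kappa\in\{1,2\}$, a countable ordinal $\delta$, and a nondecreasing sequence $(\alpha_i)_{i<\delta}$ with $\kappa<\alpha_i<\lambda$ be given. There are a world $x\in Z$ and definable sets $\theta_i$ containing $x$, for $i<\delta$, such that the following holds in $\mathcal P_\kappa$ whenever $\kappa<\alpha<\lambda$.*

1. *Every definable set is $\equiv_{\kappa+1}$-equivalent to a Boolean combination of the $\theta_i$.*
2. *The filter $\Sigma_\alpha(x)$ is generated by $\Sigma_{\kappa+1}(x)$ and the $\theta_i$ with $\alpha_i<\alpha$.*
3. *A definable set $A$ belongs to $\Pi_\alpha(x)\setminus\Sigma_\alpha(x)$ iff $A\equiv_\alpha\theta_i$ for some $i$ with $\alpha_i=\alpha$, and this $i$ is unique. Hence the yield of level $\alpha$ is the number of occurrences of $\alpha$ in the sequence.*
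4. *$\Pi_\alpha(x)=\Sigma_{\alpha+1}(x)$ iff $\alpha$ occurs at most once in the sequence.*

*Proof.* Write $\delta$ as the union of finite sets $\emptyset=\Delta_0\subseteq\Delta_1\subseteq\cdots$. Let $(U^m_i)_{i\in\Delta_m}$ be a canonical chain of type $(\alpha_i)_{i\in\Delta_m}$, and let $B_0,B_1,\dots$ list the definable sets.

We define effective injections $g_m$, starting with $g_0(y)=\hat y$. Given $g_m$, choose an embedding $h_m$ of $(U^{m+1}_i)_{i\in\Delta_m}$ into $(U^m_i)_{i\in\Delta_m}$ such that $h_m^{-1}(g_m^{-1}(B_m))$ is a union of cells. Put $g_{m+1}=g_m\circ h_m$. The ranges $K_m$ of the $g_m$ form a decreasing sequence of nonempty compact subsets of $Z$. Let $x$ belong to all of them.

Put $\theta_i=g_m(U^m_i)$ for the least $m$ with $i\in\Delta_m$. This is an effectively $\Pi^0_{\alpha_i}$ subset of $Z$, and $g_m^{-1}(\theta_i)=U^m_i$ for all $m$ with $i\in\Delta_m$.

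For $i\in\Delta_m$, let $C^m_i$ be the set of $y\in K_m$ such that $i$ is the least member of $\Delta_m$ with $y\notin\theta_i$. Let $C^m_\delta$ be the rest of $K_m$. We call these sets the *$m$-cells*. They are the images under $g_m$ of the cells of the $m$th chain, so they are nonempty. The construction and Corollary 1 give two facts.

(i) For every definable $A$ and all large $m$, $A\cap K_m$ is a union of $m$-cells.

(ii) If $i<j$ belong to $\Delta_m\cup\{\delta\}$, then no $\Sigma^0_{\alpha_i}$ set includes $C^m_j$ and is disjoint from $C^m_i$.

We check that $x$ lies in every $\theta_i$. Otherwise, let $i$ be least with $x\notin\theta_i$, so that $x\in C^m_i$ for large $m$. A code for $\theta_i$ provides a definable set $A$ that contains $x$, is disjoint from $\theta_i$, and is clopen or $\Pi^0_\beta$ for some $\beta<\alpha_i$. By (i), $A$ includes $C^m_i$ for large $m$. Then $\overline A$ contradicts (ii) with $j=\delta$. Hence $x\in C^m_\delta$ for all $m$. By (i), every definable set that contains $x$ includes $C^m_\delta$ for large $m$.

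For $0<\alpha<\lambda$, put
$$R^m_\alpha=K_m\cap\bigcap\{\theta_i\mid i\in\Delta_m,\ \alpha_i<\alpha\}.$$
This set is the union of $C^m_\delta$ and the $C^m_i$ with $\alpha_i\ge\alpha$. It decreases as $m$ or $\alpha$ grows. We prove the following by induction on $\alpha$.

(iii) If $A\in\Sigma_\alpha(x)$, then $R^m_\alpha\subseteq A$ for all large $m$.

(iv) If $A\in\Pi_\alpha(x)$, then for all large $m$, either $R^m_\alpha\subseteq A$, or $A$ agrees on $R^m_\alpha$ with $\theta_i$ for some $i\in\Delta_m$ such that $\alpha_i=\alpha$.

An evidence set that contains $x$ is clopen and includes $C^m_\delta$ for large $m$. By (ii) it meets every $m$-cell, so by (i) it includes $K_m$ for large $m$. By (iv) at a level $\beta<\alpha$, every member of $\Pi_\beta(x)$ includes $R^m_\alpha$ for large $m$. This proves (iii).

Now let $A\in\Pi_\alpha(x)$. By Lemma 2 and (iii), there is a $\Pi^0_\alpha$ set $G$ that agrees with $A$ on $R^m_\alpha$ for all large $m$. Take $m$ so large that, in addition, $A\cap K_m$ is a union of $m$-cells and includes $C^m_\delta$. Suppose that $R^m_\alpha\not\subseteq A$, and let $i$ be greatest with $C^m_i\subseteq R^m_\alpha\setminus A$.

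The set $G$ is $\Sigma^0_{\alpha+1}$, includes $C^m_\delta$, and is disjoint from $C^m_i$. So $\alpha_i=\alpha$ by (ii). Let $l<i$ be a member of $\Delta_m$ with $\alpha_l=\alpha$. The $\Sigma^0_\alpha$ set $\overline G$ includes $C^m_i$, so it meets $C^m_l$ by (ii). Hence $A$ is disjoint from $C^m_l$. Thus $A$ agrees with $\theta_i$ on $R^m_\alpha$, which proves (iv).

From now on let $\alpha>\kappa$. By Lemma 3, $K_m\in\Pi_\kappa(y)$ for all $y\in K_m$, and $\theta_i\in\Pi_{\alpha_i}(y)$ for all $y\in\theta_i$. So $R^m_\alpha\in\Sigma_\alpha(y)$ for all $y\in R^m_\alpha$. Together with (iii), this shows that the sets $R^m_\alpha$ form a base of $\Sigma_\alpha(x)$. Since $R^m_{\kappa+1}=K_m$, clauses 1 and 2 follow.

Suppose that $\alpha_i=\alpha$ and that a definable set $A$ agrees with $\theta_i$ on $R^m_\alpha$. For $y\in R^m_\alpha\setminus A$, the set $\overline A$ includes $R^m_\alpha\setminus\theta_i$, which belongs to $\Sigma_\alpha(y)$ by Lemma 3. So $A\in\Pi_\alpha(x)$. Since the $m$-cells are nonempty, the $\theta_i$ with $\alpha_i=\alpha$ are pairwise inequivalent, and none of them includes any $R^m_\alpha$. With (iv), this gives clause 3.

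If $\alpha$ occurs at most once, then $R^m_\alpha\setminus R^m_{\alpha+1}$ consists of at most one $m$-cell. By (i) and clause 3, every member of $\Sigma_{\alpha+1}(x)$ then belongs to $\Pi_\alpha(x)$. If $i<j$ and $\alpha_i=\alpha_j=\alpha$, then $\theta_j\cup\overline{\theta_i}$ belongs to $\Sigma_{\alpha+1}(x)$. For large $m$ it includes $C^m_i$ and is disjoint from $C^m_j$, so it is not in $\Pi_\alpha(x)$ by (iv). This proves clause 4. ∎

At each level, either both inclusions in $\Sigma_\alpha(x)\subseteq\Pi_\alpha(x)\subseteq\Sigma_{\alpha+1}(x)$ are equalities, or only the first is strict, or both are strict. Clauses 3 and 4 show that above level $\kappa$, these three cases can be prescribed independently at every level. A sequence of length one gives the example announced in the introduction.

**Corollary 2.** *For all $2\le\alpha<\lambda$, there are a world $x$ and a sentence $\theta$ such that the following holds in $\mathcal P_1$. Modulo $\Sigma_2(x)$, every sentence is equivalent to truth, falsity, $\theta$, or $\neg\theta$. Moreover $\Sigma_2(x)=\Sigma_\alpha(x)\ne\Pi_\alpha(x)$, and $\Pi_\alpha(x)$ consists of all sentences true in $\mathfrak M_x$.*

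It remains to examine the lowest levels, where there are real constraints. Call a world *(Cohen) generic* if it belongs to every dense effectively $\Sigma^0_1$ set. Generic worlds exist by the Baire category theorem.

**Proposition 3.** *In $\mathcal P_1$, every generic world has the profile $(0,\infty,0,0,\dots)$. The profiles of the other worlds are exactly the sequences over $\mathbb N\cup\{\infty\}$, indexed by $0<\alpha<\lambda$, whose first term is $\infty$.*

*Proof.* Suppose that $x$ is generic, and let $A$ be a definable set that contains $x$. Apply Lemma 1 to $A$ and the prefix order on all strings. The set $G$ of worlds that have a prefix in every $D_n$ is dense, effectively $\Pi^0_2$, and contains $x$. Some prefix $p$ of $x$ lies in $F_1$, so $[p]\cap G\subseteq A$. By Lemma 3, $A\in\Sigma_3(x)$. Hence all yields from level 3 on are null.

If moreover $A\in\Pi_1(x)$, we can lengthen $p$ so that $A\cap[p]$ is closed, and then $[p]\subseteq A$. So the first yield is null, and $\Sigma_2(x)=\Sigma_1(x)$.

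Let $X_n$ be the set of worlds that end with infinitely many repetitions of $0^n1$. These sets are dense, pairwise disjoint, and effectively $\Sigma^0_2$. They do not contain $x$, since a generic world is not computable. Their complements belong to $\Pi_2(x)\setminus\Sigma_2(x)$ and are pairwise inequivalent. So the second yield is infinite.

Suppose now that $x$ is not generic. Then $x$ lies in a nowhere dense effectively $\Pi^0_1$ set $L$. Let $M$ be the effective set of minimal strings $p$ with $[p]\cap L=\emptyset$, and put $L_n=L\cup\{p\,0^n111\cdots\mid p\in M\}$. Each $L_n$ is definable and closed, hence belongs to $\Pi_1(x)$. Every neighbourhood of $x$ includes $[p]$ for some $p\in M$, and the traces of the $L_n$ on $[p]$ are distinct singletons. So the first yield is infinite.

Conversely, let a sequence with first term $\infty$ be given. List the ordinals $2\le\alpha<\lambda$ in nondecreasing order, each as many times as the sequence prescribes, with $\omega$ repetitions for $\infty$. Proposition 2 gives a world with the required yields from level 2 on. It lies in the nowhere dense effectively $\Pi^0_1$ set $Z$, so its first yield is infinite. ∎

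For positive data, recall that the Dedekind number $d_m$ counts the upward closed families of subsets of a set with $m$ elements. Its first values are $2,3,6,20,168$.

**Proposition 4.** *In $\mathcal P_2$, every finite world has the profile $(\infty,0,0,\dots)$. A world whose complement has exactly $m$ elements has the profile $(d_m-2,\infty,0,0,\dots)$. The profiles of the other worlds are exactly the sequences over $\mathbb N\cup\{\infty\}$, indexed by $0<\alpha<\lambda$, whose first two terms are $\infty$.*

*Proof.* For $n\notin x$, the sets $\overline{N_{\{n\}}}$ belong to $\Pi_1(x)$. Every member of $\Sigma_1(x)$ contains all the worlds $x\cup\{n\}$, so these sets are pairwise inequivalent and lie outside $\Sigma_1(x)$. Hence the first yield is infinite when $x$ is coinfinite.

If $y$ is finite, then the set of its subsets belongs to $\Pi_1(y)$, so $\{y\}\in\Sigma_2(y)$. All true sentences then belong to $\Sigma_2(y)$, which settles the case of finite worlds.

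Let $A\in\Pi_1(x)$. There is a finite $E\subseteq x$ such that $N_E\setminus A$ is a union of evidence sets, hence is closed under supersets. Therefore $A$ contains all $y$ with $E\subseteq y\subseteq x$. It follows that every member of $\Sigma_2(x)$ includes such an interval. This is the tell-tale condition of [1], also used in [9].

Suppose that $x$ is infinite. For $n\ge1$, let $X_n$ be the set of finite worlds whose cardinality is a multiple of $n$. Since $X_n\in\Sigma_2(y)$ for all $y\in X_n$, we have $\overline{X_n}\in\Pi_2(x)$. Each interval as above contains finite worlds of all large cardinalities. So the $\overline{X_n}$ are pairwise inequivalent and lie outside $\Sigma_2(x)$, and the second yield is infinite.

Thus the profile of an infinite and coinfinite world begins with $\infty,\infty$. All members of $Z$ are such worlds, so every continuation occurs by Proposition 2.

Finally, suppose that $M=\mathbb N\setminus x$ has $m$ elements. Every $y\ne x$ lies in $N_{\{n\}}$ for some $n\in M$, or in $\overline{N_{\{n\}}}$ for some $n\in x$. Hence $\{x\}\in\Pi_2(x)$, and the yields are null from level 3 on.

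To compute the first yield, take $A\in\Pi_1(x)$ and $E$ as above. The family $\mathcal U_A=\{X\subseteq M\mid x\cup X\notin A\}$ is upward closed and does not contain $\emptyset$. For each of its finitely many members $X$, some evidence set contains $x\cup X$ and is disjoint from $A$. So we can enlarge $E$ inside $x$ until $N_{E\cup X}$ is disjoint from $A$ for all $X\in\mathcal U_A$. For $y\in N_E$ we then have
$$y\notin A\iff y\cap M\in\mathcal U_A.$$
The implication from left to right holds because $N_E\setminus A$ is closed under supersets.

Every member of $\Sigma_1(x)$ contains all supersets of $x$. So two members $A,B$ of $\Pi_1(x)$ are equivalent iff $\mathcal U_A=\mathcal U_B$, and $A\in\Sigma_1(x)$ iff $\mathcal U_A$ is empty. Every upward closed family $\mathcal U$ that does not contain $\emptyset$ is obtained, from the set $\{y\mid y\cap M\notin\mathcal U\}$. The first yield therefore counts all upward closed families except the empty one and the full one, and it equals $d_m-2$. ∎

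## 7 Conclusion

We asked whether a round of induction that yields nothing shows that the inquiry is over. With complete data, a null yield at the first level determines the whole profile: the world is generic, the second round yields infinitely many sentences, and no later round yields any. Otherwise, the yields of any number of rounds place no constraint on the yields of the others. With positive data, the same independence holds from the third level on for the worlds that are neither finite nor cofinite.

Both paradigms studied here are ideal, and both languages contain arithmetic. The proofs use arithmetic to define the compact sets produced by canonization. We do not know which profiles occur for weaker vocabularies, or for paradigms in which the data leave some sentences undecided.
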